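\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\problem}[3]{\par\medskip\noindent
\begin{tabular}{@{\quad}lp{0.78\textwidth}}
\multicolumn{2}{@{\quad}l}{\textsc{#1}}\\
\textbf{Input:} & #2\\ \textbf{Question:} & #3
\end{tabular}\par\medskip}

\title{A Quantum Speculative Decoder for Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model produces text one token at a time, and is ordinarily evaluated once per token. Speculative decoding takes advice from a cheap draft model, but still evaluates the expensive target model at every position in order to check the draft.

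We construct a quantum decoder that omits almost all of these evaluations. If each next-token distribution of the target has infidelity at most $\eta$ with that of the draft, it samples $n$ tokens from the target, to error $\epsilon$, with $O(n\eta+\log(1/\epsilon))$ queries. The target may depend arbitrarily on the preceding text. For constant error, $\eta$ can be replaced by the root mean square of the infidelities along a random text. We prove matching lower bounds for every draft.

We also determine the classical query complexity. When $n\eta$ is a large constant the quantum decoder makes $O(1)$ queries. For a power law draft with exponent $k$ over a large alphabet, the best classical decoder then makes $\Theta(n)$ queries if $k\le1$, $\Theta(n^{1/k})$ if $1<k<2$, and $\Theta(\sqrt n)$ if $k>2$. Decoding with advice thus admits an unbounded quantum query speedup, at fixed error and against every classical algorithm.
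\end{abstract}

\section{Background and Context}

Many decoding tasks combine a cheap source of predictions with an expensive authority. An acoustic model proposes letters which a language model has to assess; a text generator proposes words which a filter has to permit; a small network proposes continuations on behalf of a large one. The last arrangement is known as speculative decoding \cite{LKM,CBI}. It saves time because the large network can check several positions in parallel. It does not reduce the number of positions checked.

Bausch, Subramanian and Piddock \cite{BSP} asked whether such advice lets a quantum decoder improve on Grover's quadratic speedup. They prepare a superposition of strings token by token, and run maximum finding on it. For $n$ independent tokens that follow a power law with exponent $k$ over $R$ letters, they bound the expected number of iterations by $O\big((H_R(k/2)/H_R(k)^{1/2})^n\big)$, where $H_R(k)=\sum_{r\le R}r^{-k}$. This is more than quadratically better than a classical decoder that only draws samples.

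Against general classical algorithms the advantage is smaller. By Ar\i kan's inequality \cite{Ari}, trying strings in order of likelihood costs at most the square of the above bound. Montanaro's search with known advice \cite{Mon} does achieve a super-quadratic speedup in expectation, and Glaser, May and Nowakowski \cite{GMN} determined its exponent. That gain comes from rare, expensive inputs. At a fixed success probability, the hybrid argument \cite{BBBV} shows that $O(T^2)$ classical guesses find a single hidden string as well as $T$ quantum queries do.

In this work we find a much larger speedup in the other half of the decoder, the production of the strings. Write the amplitudes of a next-token distribution as those of the draft, plus an orthogonal correction of norm $\sqrt\eta$. Through interference, the correction changes probabilities at order $\sqrt\eta$. Yet the branch in which it has to be computed has weight only $\eta$. We show that a quantum computer need only pay for this weight, even if every correction depends on all earlier tokens.

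The best general bounds we know of for this task come from two techniques. A classical algorithm with $n$ queries, whose answers can be guessed with $G$ mistakes, has a quantum version with $O(\sqrt{nG})$ queries \cite{LL,BT}. Alternatively, $n$ rotations by an angle $\sqrt\eta$ can be simulated with about $n\sqrt\eta$ queries \cite{CGM,BCC}. At $\eta=1/n$ neither bound is below $\sqrt n$, whereas ours is constant.

Several of our ingredients have a history. Truncating a product state to low Hamming weight is the idea of van Dam's oracle interrogation \cite{vD}, which contains the case of independent binary tokens; a similar truncation appears in decoded quantum interferometry \cite{DQI}. That a small rotation into a fresh register should cost the \emph{square} of its angle underlies Cleve and Wang's simulation of open systems \cite{CW}, the closest relative of our first algorithm. Our second algorithm is a transducer in the sense of Belovs, Jeffery and Yolcu \cite{BY,BJY}. Classically, the gap between linear and quadratic prices for a slightly biased coin was studied by Ben-David and Blais \cite{BB}. A constant versus linear separation for a different sampling problem, Fourier sampling, is due to Aaronson and Chen \cite{AC}.

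\section{Main Results}

Let $\Sigma$ be an alphabet of $R\ge2$ tokens. A \emph{language model} $p$ assigns to every prefix $u$ of length less than $n$ a distribution $P_u$ on $\Sigma$, which we call its \emph{table} at $u$. A string $x$ of length at most $n$ has probability $p(x)=\prod_i P_{x_{<i}}(x_i)$. We consider two models: a known \emph{draft} $q$ with tables $Q_u$, and an unknown \emph{target} $p$.

A \emph{query} returns the table of the target at one prefix. Its quantum version is
\[
\ket u\ket y\longmapsto\ket u\ket{y\oplus\langle P_u\rangle},
\]
where $\langle P_u\rangle$ is a bit string describing the table. We count queries in the worst case, and treat all other operations as exact.

\problem{Draft Sampling}
{A draft $q$, query access to a target $p$, and an error $\epsilon\le1/3$.}
{Output $x\in\Sigma^n$ whose distribution is within total variation distance $\epsilon$ of $p$.}

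Unless stated otherwise, $\epsilon=1/3$. Generating one token after another solves the problem with $n$ queries. We measure the quality of the advice at $u$ by the \emph{infidelity}
\[
\eta_u=1-c_u^2,\qquad\text{where}\quad c_u=\sum_{a\in\Sigma}\sqrt{P_u(a)Q_u(a)}.
\]
From $\|\sqrt{P_u}-\sqrt{Q_u}\|_2^2=2(1-c_u)$ and Jensen's inequality we have
\begin{equation}\label{eq:compare}
\eta_u\le\big\|\sqrt{P_u}-\sqrt{Q_u}\big\|_2^2\le2\eta_u,
\qquad \eta_u\le-2\ln c_u\le\KL(P_u\|Q_u).
\end{equation}
Our first result assumes that the advice is good everywhere.

\begin{theorem}\label{th:main}
Let $0<\eta<1$, and suppose that $\eta_u\le\eta$ whenever $p(u)>0$. For each integer $N\ge0$, \textsc{QuantumSpeculativeDecode} (Algorithm~\ref{alg:main}) makes $2N$ queries, and prepares a state whose squared overlap with a state of the form
\begin{equation}\label{eq:mu}
\ket\mu=\sum_{x\in\Sigma^n}\sqrt{p(x)}\,\ket x\ket{h_x},\qquad\|h_x\|=1,
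\end{equation}
is $\Pr[\Bin(n,\eta)\le N]$. It thus solves \textsc{Draft Sampling} with $O(n\eta+\log(1/\epsilon))$ queries. A variant makes $O(n\eta+\log(n/\epsilon))$ queries and evaluates the draft only $O(n\log(n/\epsilon))$ times.
\end{theorem}

A draft may well be excellent at most positions and poor at a few, without any indication of which ones. The next theorem allows for this.

\begin{theorem}\label{th:rms}
Let $\gamma_u\in(0,1]$ be any known function of the prefix, and let $L$ be a known bound with
\[
\E_{x\sim p}\sum_{i=1}^n\frac{(\gamma_{x_{<i}}+\eta_{x_{<i}})^2}{\gamma_{x_{<i}}}\le L .
\]
Then $\sum_x\sqrt{p(x)}\ket x$ can be prepared to error $\epsilon$ in norm with $2\lceil4L/\epsilon^2\rceil$ queries. In particular, for constant $\epsilon$, \textsc{Draft Sampling} can be solved with
\begin{enumerate}
\item[(a)] $O(1+n\bar\eta)$ queries, given that $\E_{x\sim p}\frac1n\sum_i\eta_{x_{<i}}^2\le\bar\eta^2$;
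\item[(b)] $O(1+\sqrt{nK})$ queries, given only that $\KL(p\|q)\le K$;
\item[(c)] $O(1+K)$ queries, if in addition to the bound in (b) each $\eta_u$ is known up to a constant factor.
\end{enumerate}
\end{theorem}

For deterministic models $\eta_u\in\{0,1\}$, and (a) becomes the $O(\sqrt{nG})$ bound of \cite{LL,BT}. In general, the root mean square in (a) is the right average. This holds for every draft and every profile of infidelities, once a constant total is removed from the top of the profile.

\begin{theorem}\label{th:qlower}
Fix any draft, and numbers $1/2\ge\theta_1\ge\dots\ge\theta_n\ge0$ with sum at least $6$. Let $i_0$ be the first index with $\theta_1+\dots+\theta_{i_0}\ge6$. Promise that, for some unknown permutation $\pi$, we have $\eta_u\le\theta_{\pi(i)}$ for all $i$ and all $u\in\Sigma^{i-1}$. Then \textsc{Draft Sampling} requires
\[
\Omega\Big(\big(n\textstyle\sum_{i>i_0}\theta_i^2\big)^{1/2}\Big)
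\]
quantum queries. In particular, under the promise of Theorem~\ref{th:main} with $13/n\le\eta\le1/2$, the quantum query complexity is $\Theta(n\eta)$.
\end{theorem}

A classical decoder can also exploit the promise and skip some queries. How many it can skip depends on the tail of the draft.

\begin{theorem}\label{th:classical}
Suppose every table of the draft is a rearrangement of $q_1\ge\dots\ge q_R$, and let $2^{15}/n\le\eta\le1/2$. Under the promise of Theorem~\ref{th:main}, the classical randomised query complexity of \textsc{Draft Sampling} is $\Theta(n\delta)$, where
\[
\delta=\eta+\sum_{r=2}^R\min\{q_r,\sqrt{\eta q_r}\}.
\]
The implied constants are absolute.
\end{theorem}

\begin{corollary}\label{cor:power}
Let $q_r=r^{-k}/H_R(k)$ with $k>0$ fixed, and let $n\eta\ge2^{15}$ be constant. Then \textsc{Draft Sampling} takes $O(1)$ quantum queries. For $R\ge n^2$ its classical query complexity is
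\[
\Theta(n)\ \ (k\le1),\qquad\Theta(n^{1/k})\ \ (1<k<2),\qquad
\Theta(\sqrt n\log n)\ \ (k=2),\qquad\Theta(\sqrt n)\ \ (k>2).
\]
For fixed $R\ge2$ it is $\Theta(\sqrt n)$.
\end{corollary}

The advantage persists if we only ask for a valid output, whatever its distribution. A \emph{filter} assigns to each prefix $u$ a set $A_u\subseteq\Sigma$ of permitted next tokens; an example is a list of forbidden $m$-grams. It accepts the strings in $\mathcal L=\{x\in\Sigma^n:x_i\in A_{x_{<i}}\text{ for all }i\}$.

\problem{Accepted String}
{A draft $q$, and query access to a filter $u\mapsto A_u$, promised to satisfy $Q_u(A_u)\ge1-\eta>0$ for all $u$.}
{Find a string in $\mathcal L$.}

\begin{theorem}\label{th:filter}
With $2N$ quantum queries, \textsc{Accepted String} can be solved with probability at least $\Pr[\Bin(n,\eta)\le N]$. For the uniform draft and $\eta=1/R$, the worst-case success probability of any algorithm with $T\le n$ queries is at most
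\[
\Pr[\Bin(n,\eta)\le T]\quad\text{if it is quantum},\qquad(1-\eta)^{n-T}\quad\text{if it is classical}.
\]
\end{theorem}

So the quantum decoder consults the filter only about as often as the filter would object, and its query count is optimal up to a factor of two at every error level. For $R=n$ it needs $O(1)$ queries, where a classical decoder needs more than $n/2$. Even \emph{checking} a given string takes $\Omega(\sqrt n)$ quantum queries, as this amounts to unstructured search \cite{BBBV}.

Finally, since the state \eqref{eq:mu} is prepared coherently, it can serve as the advice state in the search decoder of \cite{BSP}.

\begin{corollary}\label{cor:score}
Assume the promise of Theorem~\ref{th:main}. Let $F:\Sigma^n\to\mathbb R$ be a black-box score whose maximisers have total probability at least $w$ under $p$. A maximiser can be found with probability $2/3$ using $O\big((n\eta+\log(2/w))/\sqrt w\big)$ quantum queries to $p$ and $F$. On one family of instances this is $O(\log n)$, while every classical algorithm with $n/2$ queries succeeds with probability at most $1/n$.
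\end{corollary}

These instances have many maximisers, which is why the quadratic limit for a single hidden string does not apply.

\section{Quantum Speculative Decoding}\label{sec:decoder}

We now prove Theorem~\ref{th:main}. The decoder first chooses, in superposition, the positions at which it will correct the draft. Different choices have to interfere, so the choice must be erased afterwards. This is not automatic, because a later correction acts back on all the tokens it depends on.

\subsection{Expanding the Target around the Draft}

Put $\tau=\sqrt{1-\eta}$ and $\sigma=\sqrt\eta$. Whenever a query returns a table with $\eta_u>\eta$, we use $Q_u$ in its place. This only affects prefixes of probability zero, so $p$ is unchanged, and we may assume that $c_u\ge\tau$ for all $u$.

Each of the $n$ token registers has state space $\mathbb C^\Sigma\otimes\mathbb C^2$. We fix one basis state $\ket\circ$ and call it \emph{blank}. For a distribution $P$ write $\ket{\sqrt P}=\sum_a\sqrt{P(a)}\ket a$, and define
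\[
\ket{\phi_u}=\ket{\sqrt{P_u}}\otimes\Big(\frac\tau{c_u}\ket0+\sqrt{1-\frac{\tau^2}{c_u^2}}\,\ket1\Big).
\]
The extra qubit makes the overlap with $\ket{\sqrt{Q_u}}\ket0$ exactly $\tau$. Choose a unitary $D_u$, depending only on $Q_u$, with $D_u\ket\circ=\ket{\sqrt{Q_u}}\ket0$. Then
\[
D_u^\dagger\ket{\phi_u}=\tau\ket\circ+\sigma\ket{\chi_u}
\]
for a unit vector $\ket{\chi_u}$ orthogonal to $\ket\circ$. Let $C_u$ exchange $\ket\circ$ with $\ket{\chi_u}$ and fix their orthogonal complement. It is determined by the two tables at $u$, and
\begin{equation}\label{eq:local}
D_u(\tau I+\sigma C_u)\ket\circ=\ket{\phi_u}.
\end{equation}

Let $D_i$ and $C_i$ apply $D_u$ and $C_u$ to register $i$, controlled on the tokens $u$ in the first $i-1$ registers. Set
\[
D_{<i}=D_{i-1}\cdots D_1,\qquad D=D_n\cdots D_1,\qquad\widehat C_i=D_{<i}^\dagger C_iD_{<i}.
\]
For $J=\{j_1<\dots<j_m\}\subseteq[n]$ define
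\[
\ket{e_J}=\widehat C_{j_m}\cdots\widehat C_{j_1}\ket\circ^{\otimes n}.
\]
For a basis state of the token registers, let $\mathit{last}$ be the position of the last register that is not blank, or $0$ if all are blank. Let $\mathcal H_i$ be the span of the basis states with $\mathit{last}=i$.

\begin{lemma}\label{lem:basis}
We have $\ket{e_J}\in\mathcal H_{\max J}$, where $\max\emptyset=0$. The vectors $\ket{e_J}$ are orthonormal, and
\begin{equation}\label{eq:expand}
\ket\mu:=D\sum_{J\subseteq[n]}\tau^{n-|J|}\sigma^{|J|}\ket{e_J}
\end{equation}
is of the form \eqref{eq:mu}.
\end{lemma}

\begin{proof}
Apply $\widehat C_i$ to a state in which registers $i,\dots,n$ are blank. The factors $D_{<i}$ and $D_{<i}^\dagger$ do not touch these registers, and $C_i$ takes register $i$ to a state orthogonal to $\ket\circ$, whatever the prefix. So the result lies in $\mathcal H_i$. The first claim follows by induction on $|J|$.

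Now let $J\ne J'$. If their maxima differ, the two vectors lie in orthogonal subspaces. If both maxima equal $i$, we cancel the unitary $\widehat C_i$ from the inner product and continue with $J\setminus\{i\}$ and $J'\setminus\{i\}$. This proves orthonormality.

Finally, $(\tau I+\sigma C_i)D_{<i}=D_{<i}(\tau I+\sigma\widehat C_i)$. Expanding the product therefore gives
\[
\ket\mu=D_n(\tau I+\sigma C_n)\cdots D_1(\tau I+\sigma C_1)\ket\circ^{\otimes n}.
\]
By \eqref{eq:local}, the $i$th pair of factors appends $\ket{\phi_u}$ to the prefix $u$. The result is \eqref{eq:mu}, with $\ket{h_x}$ the product of the states of the $n$ extra qubits.
\end{proof}

\subsection{The Quantum Speculative Decoder}

We store a set $J$ of size at most $N$ as an increasing list, padded with zeros \emph{at the front} to a list $(i_1,\dots,i_N)$. Thus every branch makes its final correction in the final round. We put $\widehat C_0=I$.

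\begin{algorithm}[ht]
\begin{algorithmic}
\Function{QuantumSpeculativeDecode$_N$}{$p,q,\eta$}
\State prepare the normalised state proportional to $\sum_{|J|\le N}\tau^{n-|J|}\sigma^{|J|}\ket{i_1,\dots,i_N}$
\State set all token registers to blank
\For{$t=1,\dots,N$}
\State apply $\widehat C_{i_t}$, controlled on $i_t$ \Comment{two queries}
\State $i_t\gets i_t-\mathit{last}\pmod{n+1}$ \Comment{erase the position}
\EndFor
\State apply $D$
\EndFunction
\end{algorithmic}
\caption{Quantum speculative decoding. Measuring the tokens yields the sample.}
\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
To apply $C_{i_t}$, copy the first $i_t-1$ tokens to the query register, compute both tables, apply $C_u$ to register $i_t$, and uncompute. If $i_t=0$, query the empty prefix and apply nothing. This takes two queries, also when $i_t$ is in superposition. No other operation involves the target.

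Fix $J$. By Lemma~\ref{lem:basis}, after $\widehat C_{i_t}$ the token registers lie in $\mathcal H_{i_t}$. This includes the case $i_t=0$, since then no correction has yet been made. The subtraction therefore resets $i_t$ to zero and leaves the token registers unchanged. The list ends as all zeros in every branch, and the output is the normalised restriction of the sum \eqref{eq:expand} to $|J|\le N$.

Write $B=\Pr[\Bin(n,\eta)>N]$. By orthonormality the output has inner product $\sqrt{1-B}$ with $\ket\mu$. Its trace distance from $\ket\mu$ is then $\sqrt B$, and its distance in norm is at most $\sqrt{2B}$. Markov's inequality gives $B\le2^{-N}(1+\eta)^n\le2^{-N}e^{n\eta}$, so $N=O(n\eta+\log(1/\epsilon))$ suffices.

Each round evaluates the draft $O(n)$ times. To reduce the total, cut the text into blocks of length $\ell=\lceil\ln(n/\epsilon)/\eta\rceil$, the last possibly shorter. Run the algorithm on each block in turn, using tokens from earlier blocks only as controls. With $N=O(\log(n/\epsilon))$ rounds per block, the error in norm is at most $\epsilon/n$ for each value of the controls, and hence also for a superposition of them. The errors add up to at most $\epsilon$. This uses $2N\lceil n/\ell\rceil$ queries and $O(nN)$ evaluations of the draft.
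\end{proof}

\section{Power Law Draft Input}\label{sec:power}

The quantum cost does not depend on the shape of the draft's tables. The classical cost does, because a target can remove a rare token altogether at little expense in infidelity. A classical decoder that emits such a token has to ask first.

\subsection{\textsc{Draft Sampling}: Classical Query Bound}

\begin{proof}[Proof of Theorem~\ref{th:classical}]
The draft is known, so we may rename each token by its rank at the current prefix. Then $Q_u(r)=q_r$ for all $u$. The lower bound is proved in Appendix~\ref{app:classical}. For the upper bound we use the standard device of splitting off a part common to all admissible tables.

Let $f(y)=\min\{y,\sqrt{\eta y}\}$, and let $P$ have infidelity at most $\eta$ with the draft's table. By \eqref{eq:compare}, $|\sqrt{P(r)}-\sqrt{q_r}|\le\sqrt{2\eta}$, so $P(r)\ge q_r-3f(q_r)$ for $r\ge2$. The function $f$ is subadditive and $\sqrt{\eta y}\le f(y)+\eta$, which gives $\sqrt{\eta(1-q_1)}\le\delta$. The triangle inequality on the coordinates $r\ge2$ gives $\sqrt{1-P(1)}\le\sqrt{1-q_1}+\sqrt{2\eta}$, and therefore $P(1)\ge q_1-3\delta-2\eta$.

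Let $m_r$ be the infimum of $P(r)$ over all such $P$. We have shown that $\sum_rm_r\ge1-6\delta$. At each position, emit $r$ with probability $m_r$ without a query. With the remaining probability, query $P_u$ and sample in proportion to $P_u(r)-m_r$. This samples $p$ exactly, with at most $6n\delta$ queries in expectation. Aborting when the count would exceed $18n\delta$ introduces an error of at most $1/3$.
\end{proof}

\subsection{Dependence on the Exponent}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The quantum bound is Theorem~\ref{th:main}, so it remains to evaluate $\delta$. Let $R\ge n^2$. If $k\le1$, the ranks $r>\sqrt R$ carry a constant fraction of the mass, and satisfy $q_r\le1/r\le\eta$. Hence $\delta=\Theta(1)$. If $k>1$, then $H_R(k)=\Theta(1)$, and splitting the sum at $r_0=\eta^{-1/k}$ gives
\[
\delta=\Theta\Big(\sqrt\eta\sum_{r\le r_0}r^{-k/2}+r_0^{1-k}\Big).
\]
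This is of order $\eta^{1-1/k}$, $\sqrt\eta\log(1/\eta)$ or $\sqrt\eta$, according as $k<2$, $k=2$ or $k>2$. If instead $R$ is fixed, then $\eta\le q_R$ for large $n$, and
\[
\delta=\eta+\sqrt\eta\;\frac{H_R(k/2)-1}{H_R(k)^{1/2}}=\Theta(\sqrt\eta).\qedhere
\]
\end{proof}

The last case covers a fixed alphabet with $k\approx3$, which is the shape reported for \emph{DeepSpeech} in \cite{BSP}. The separation does not rely on long query answers: for $R=2$, each table in the hard instance of Appendix~\ref{app:classical} is described by one bit.

\section{Quantum Decoding with Uneven Advice}\label{sec:uneven}

Algorithm~\ref{alg:main} fixes the amplitude of a correction in advance, and cannot accommodate a larger one. We now let a branch pause at a position and remain there for several rounds. The weight that accumulates at a prefix then adjusts to the size of the correction needed there.

Here the token registers are copies of $\mathbb C^\Sigma$, again with a fixed blank basis state. Choose $D_u$ with $D_u\ket\circ=\ket{\sqrt{Q_u}}$, and write
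\[
D_u^\dagger\ket{\sqrt{P_u}}=c_u\ket\circ+\ket{d_u},\qquad\ket{d_u}\perp\ket\circ,\qquad\|d_u\|^2=\eta_u.
\]
Put $\sigma_u=\sqrt{\gamma_u}$ and $\tau_u=\sqrt{1-\gamma_u}$, and define
\[
a_u=\frac{1-\tau_uc_u}{\sigma_u}>0,\qquad b_u=\frac{c_u-\tau_u}{\sigma_u}.
\]
Direct calculation gives
\begin{equation}\label{eq:three}
a_u^2=b_u^2+\eta_u,\qquad\tau_u+\sigma_ub_u=c_u,\qquad\sigma_u-\tau_ub_u=a_u.
\end{equation}
By the first identity there is a unitary $V_u$, determined by $\gamma_u$ and the two tables, that takes $a_u\ket\circ$ to $b_u\ket\circ+\ket{d_u}$.

Add a status register with basis states $\ket\triangleright$, meaning ``running'', and $\ket1,\dots,\ket n$, meaning ``paused at this position''. A \emph{round} is the following unitary $S$, in which $u$ always denotes the content of the first $i-1$ token registers.
\begin{enumerate}
\item If the status is some $i\in[n]$, apply $V_u$ to register $i$.
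\item For $i=1,\dots,n$ in turn:
\begin{enumerate}
\item If register $i$ is blank, apply $\left(\begin{smallmatrix}\tau_u&\sigma_u\\\sigma_u&-\tau_u\end{smallmatrix}\right)$ to the span of $\ket\triangleright$ and $\ket i$. Otherwise exchange these two states.
\item If the status is $\triangleright$, apply $D_u$ to register $i$.
\end{enumerate}
\end{enumerate}
Step 1 takes two queries. Step 2 takes none, and evaluates the draft $O(n)$ times.

\begin{lemma}\label{lem:catalyst}
Let $\ket\psi=\sum_x\sqrt{p(x)}\ket x$ and
\[
\ket v=\sum_{i=1}^n\sum_{u\in\Sigma^{i-1}}\sqrt{p(u)}\,a_u\,\ket i\ket u\ket\circ^{\otimes(n-i+1)}.
\]
Then $S\big(\ket\triangleright\ket\circ^{\otimes n}+\ket v\big)=\ket\triangleright\ket\psi+\ket v$, and $\|v\|^2\le L$.
\end{lemma}

\begin{proof}
Iteration $i$ of step 2 acts only on the statuses $\triangleright$ and $i$. We claim that, just before it, the running part of the state is $\ket\triangleright\sum_{u\in\Sigma^{i-1}}\sqrt{p(u)}\ket u$ followed by blanks. This is true for $i=1$. If it holds for $i$, then for each $u$ the part with these two statuses is $\sqrt{p(u)}$ times
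\[
\ket\triangleright\ket\circ+\ket i\big(b_u\ket\circ+\ket{d_u}\big),
\]
where we show only the status and register $i$. By \eqref{eq:three}, step 2(a) maps this to
\[
\ket\triangleright\big(c_u\ket\circ+\ket{d_u}\big)+a_u\ket i\ket\circ.
\]
Step 2(b) turns the first term into $\ket\triangleright\ket{\sqrt{P_u}}$, which continues the induction. The second term is the original component of $\ket v$. This proves the identity. For the norm, $1-\tau_uc_u\le1-\tau_u^2c_u^2\le\gamma_u+\eta_u$, so $a_u^2\le(\gamma_u+\eta_u)^2/\gamma_u$.
\end{proof}

We cannot prepare $\ket v$, but the argument of Belovs and Yolcu \cite{BY} makes this unnecessary.

\begin{proof}[Proof of Theorem~\ref{th:rms}]
Replace $\ket\triangleright$ by $N$ orthogonal states $\ket{\triangleright_t}$, and let $\ket s=N^{-1/2}\sum_t\ket{\triangleright_t}$. Let $S_t$ perform a round with $\triangleright_t$ as the running status, and act trivially on the other copies. Applying Lemma~\ref{lem:catalyst} $N$ times gives
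\[
S_N\cdots S_1\big(\ket s\ket\circ^{\otimes n}+N^{-1/2}\ket v\big)=\ket s\ket\psi+N^{-1/2}\ket v.
\]
Run the same circuit on $\ket s\ket\circ^{\otimes n}$ alone. By unitarity the output is within $2\sqrt{L/N}$ of $\ket s\ket\psi$, so $N=\lceil4L/\epsilon^2\rceil$ suffices.

For (a) we may assume $0<\bar\eta\le1$. Take $\gamma_u=\bar\eta$. Since $(\gamma+\eta)^2/\gamma\le2\gamma+2\eta^2/\gamma$, we can use $L=4n\bar\eta$. Next, \eqref{eq:compare} and the chain rule for relative entropy give
\[
\E\sum_i\eta_{x_{<i}}^2\le\E\sum_i\eta_{x_{<i}}\le\KL(p\|q).
\]
So (b) follows from (a) with $\bar\eta=\sqrt{K/n}$. For (c), let $\gamma_u$ be the known estimate of $\eta_u$, clipped to $[1/n,1]$. Each summand is then $O(\eta_u+1/n)$, so $L=O(1+K)$.
\end{proof}

\section{Constrained Decoding}\label{sec:filter}

\subsection{Query Bounds for \textsc{Accepted String}}

\begin{proof}[Proof of Theorem~\ref{th:filter}]
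Take as the target the masked draft, $P_u=Q_u(\,\cdot\mid A_u)$. Its table is determined by the answer of the filter, and $\eta_u=1-Q_u(A_u)\le\eta$. The state $\ket\mu$ is supported on $\mathcal L$, so the success probability of Algorithm~\ref{alg:main} is at least the squared overlap in Theorem~\ref{th:main}.

For the lower bounds, draw $z\in\Sigma^n$ uniformly, and set $A_u=\Sigma\setminus\{z_i\}$ for all $u\in\Sigma^{i-1}$. Call the accepted set $\mathcal L_z$. A classical algorithm leaves at least $n-T$ coordinates of $z$ unread. Given its transcript these are independent and uniform, so its output avoids all of them with probability at most $(1-1/R)^{n-T}$. The quantum bound is proved in Appendix~\ref{app:filter}.
\end{proof}

The sampler of \cite{BSP} aims at $q$ conditioned on acceptance, which in general differs from the masked draft. To obtain that distribution, add a token $\bot$ of draft probability zero, and let $P_u$ move all forbidden mass to $\bot$. Once $\bot$ has occurred, let both models be uniform. The infidelities are at most $1-(1-\eta)^2\le2\eta$. A sample avoids $\bot$ with probability $q(\mathcal L)\ge(1-\eta)^n$, and it is then distributed as $q(\,\cdot\mid\mathcal L)$. Detecting $\bot$ takes no queries. For $\eta\le1/2$, $n\eta=O(1)$ and constant error, repetition therefore samples $q(\,\cdot\mid\mathcal L)$ with $O(1)$ queries.

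\subsection{Finding a String of Highest Score}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Apply Theorem~\ref{th:main} with $\epsilon=w/3$. The resulting unitary outputs a maximiser with probability at least $2w/3$. Generalised maximum finding \cite{vAGGW} then returns one with probability $2/3$, using the unitary, its inverse and $F$ a total of $O(1/\sqrt w)$ times.

For the separation let $n$ be large and $R=\lfloor n/(4\ln n)\rfloor$. Let $p$ be the uniform draft masked by the filter of $\mathcal L_z$, and let $F$ be the indicator function of $\mathcal L_z$. Then $w=1$ and $n\eta=O(\log n)$. Take a classical algorithm with at most $n/2$ queries, and run it with all answers of $F$ replaced by zero. For uniform $z$, each string that it scores or outputs lies in $\mathcal L_z$ with probability at most $(1-1/R)^{n/2}\le n^{-2}$. If none does, the true run is identical and fails. Its success probability is thus at most $(n/2+1)/n^2\le1/n$.
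\end{proof}

\section{Summary and Conclusions}

Given a draft of infidelity $\eta$ and a sufficiently long text, a quantum decoder needs $\Theta(\eta)$ target evaluations per token. A classical decoder needs $\Theta(\delta)$, which for power law drafts ranges from $\sqrt\eta$ up to a constant. A text of length $\Theta(1/\eta)$ thus costs a constant number of quantum queries and polynomially many classical ones. In query complexity, this answers affirmatively the question behind \cite{BSP}, whether advice can take quantum decoding beyond Grover's speedup. The answer needs no restriction on the classical competitor and no average over rare inputs.

The speedup is in the number of next-token tables evaluated. This count is the relevant cost when a table can be computed at any position without computing the earlier ones, as for a model with a fixed context window, a local filter, or an expensive output layer on top of features shared with the draft. We claim no advantage over an oracle that scores a whole prefix at unit cost. Both kinds of decoder also have to run the draft and write $n$ tokens, so the gain in total running time is limited by the ratio between the costs of the two models. Finally, some error is unavoidable: by Theorem~\ref{th:filter}, a decoder that never fails can require all $n$ queries.

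\appendix

\section{\textsc{Draft Sampling}: Quantum Lower Bound}\label{app:quantum}

We use the following estimate from the adversary method \cite{Amb,HLS}. Let $\Gamma$ be a nonnegative symmetric matrix indexed by inputs, and let $\alpha$ be a nonnegative unit eigenvector for its largest eigenvalue. Let $\Gamma_u$ retain the entries of those pairs of inputs on which query $u$ has different answers. If $\ket{\psi_s^t}$ is the state of an algorithm on input $s$ after $t$ queries, then
\[
W_t=\sum_{s,s'}\Gamma_{ss'}\alpha_s\alpha_{s'}\langle\psi_s^t|\psi_{s'}^t\rangle
\]
satisfies $W_0=\|\Gamma\|$ and $|W_{t+1}-W_t|\le2\max_u\|\Gamma_u\|$.

\begin{proof}[Proof of Theorem~\ref{th:qlower}]
Cut the list $\theta_1,\theta_2,\dots$ into consecutive groups, closing each group as soon as its sum reaches $6$. This gives $m\ge1$ complete groups, with lengths $\ell_1=i_0,\ell_2,\dots,\ell_m$ and sums in $[6,6.5)$, and a remainder with sum below $6$. Every entry after group $j$ is at most $6.5/\ell_j$. Putting $\Lambda=\sum_j1/\ell_j$, we get
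\begin{equation}\label{eq:profile}
\sum_{i>i_0}\theta_i^2\le6.5^2\Lambda.
\end{equation}

Choose integers $M_j\ge0$ with $\sum_jM_j\ell_j\le n$. For each $j$ reserve $M_j$ \emph{slots}, each consisting of $\ell_j$ positions labelled by the entries of group $j$. All slots are disjoint. For a position $i$ with label $\theta$ and each $u\in\Sigma^{i-1}$, fix a table $P'_u$ whose infidelity with $Q_u$ is exactly $\theta$. Such a table exists by continuity, since the point mass on a least likely token has infidelity at least $1/2$.

An input is a vector $s\in\prod_j\{0,\dots,M_j\}$. Its target $p_s$ uses the tables $P'_u$ in slot $s_j$ of group $j$, for each $j$ with $s_j\ne0$, and agrees with the draft elsewhere. Every such target satisfies the promise. Call $s$ and $s'$ adjacent if they differ in exactly one coordinate and one of them is zero there. The resulting graph is a Cartesian product of stars, so its adjacency matrix has norm $\|\Gamma\|=\sum_j\sqrt{M_j}$. The edges on which a given query has different answers form a matching, so $\|\Gamma_u\|\le1$.

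Suppose $s$ and $s'$ are adjacent in coordinate $j$. Summing out the tokens from last to first gives
\[
\sum_x\sqrt{p_s(x)p_{s'}(x)}=\prod_{i\in\text{group }j}\sqrt{1-\theta_i}\le e^{-3}.
\]
The two targets are therefore at total variation distance at least $1-e^{-3}>0.95$. The outputs of a correct algorithm are at distance at least $0.95-2/3>0.28$, so its final states have overlap at most $\sqrt{1-0.28^2}=0.96$. Hence $|W_T|\le0.96\|\Gamma\|$, and
\[
T\ge\frac1{50}\sum_j\sqrt{M_j}.
\]
The choice $M_j=1$ makes the sum equal to $m$. The choice $M_j=\lfloor n/(\ell_j^2\Lambda)\rfloor$ is also admissible, and makes it at least $\sqrt{n\Lambda}-m$. One of the two is at least $\sqrt{n\Lambda}/2$, and \eqref{eq:profile} completes the bound.

If all $\theta_i$ equal $\eta$ and $n\eta\ge13$, then $i_0\le6.5/\eta\le n/2$. The bound is then $\Omega(n\eta)$, which matches Theorem~\ref{th:main}.
\end{proof}

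\section{\textsc{Draft Sampling}: Classical Lower Bound}\label{app:classical}

We prove the lower bound in Theorem~\ref{th:classical}, with tokens named by rank. If $\delta<4\eta$ it follows from Theorem~\ref{th:qlower}, so assume $\delta\ge4\eta$.

\paragraph{The hard targets.}
Form disjoint groups $G_1,\dots,G_m$ of tokens other than token $1$, with draft masses $g_j$, as follows. Each token with $q_r\ge\eta$ is a group of its own. The lighter tokens are collected greedily into groups with mass in $[\eta,2\eta)$, leaving over a mass below $\eta$. Then
\[
Z:=\sum_j\sqrt{\eta g_j}\ge\frac{\delta-2\eta}{\sqrt2}\ge\frac\delta{2\sqrt2}.
\]
Put $\rho_j=\frac12\sqrt{\eta/g_j}\le\frac12$ and $\Delta_j=\rho_jg_j$, so that $\rho_j^2g_j=\eta/4$. Let $P^0$ be the draft's table. Obtain $P^j$ from it by multiplying the probabilities in $G_j$ by $1-\rho_j$, and adding the mass $\Delta_j$ to token $1$. Then
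\[
\big\|\sqrt{P^j}-\sqrt{P^0}\big\|_2^2\le\frac\eta4+\min\Big\{\Delta_j,\frac{\Delta_j^2}{4q_1}\Big\}\le\eta.
\]
Indeed, for a single heavy token we have $g_j\le q_1$, and the minimum is at most $\eta/16$; for a light group, $\Delta_j\le\eta/\sqrt2$. By \eqref{eq:compare}, every $P^j$ has infidelity at most $\eta$.

Draw $z_1,\dots,z_n$ independently from the distribution $\pi_0=1/2$, $\pi_j=\sqrt{\eta g_j}/(2Z)$. The target uses the table $P^{z_i}$ at position $i$, whatever the prefix. A query reveals a single $z_i$.

\paragraph{A test statistic.}
The product $\pi_j\rho_j=\eta/(4Z)=:\kappa$ does not depend on $j$. For a token $a\in G_j$ and $z\in\{0,\dots,m\}$ define
\[
Y(z,a)=\rho_j\big(\pi_j-\mathbf 1[z=j]\big),\qquad V(a)=\pi_j\rho_j^2,
\]
and set both to zero if $a$ is in no group. Always $Y\le\kappa$. For fixed $a$ and $z\sim\pi$, the variable $Y(z,a)$ has mean zero and variance at most $V(a)$. Consider the event
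\[
\mathcal E=\Big\{\sum_iY(z_i,x_i)\ge\frac{n\eta}{32}\ \text{ and }\ \sum_iV(x_i)\le2n\eta\Big\}.
\]

\paragraph{An exact sample.}
If $x$ is drawn from the target, the pairs $(z_i,x_i)$ are independent and identically distributed, with
\[
\Pr[x_i\in G_j]=g_j-\pi_j\Delta_j,\qquad\Pr[x_i\in G_j,\ z_i=j]=\pi_j(g_j-\Delta_j).
\]
Using $\sum_{j\ge1}\pi_j=1/2$, we find
\[
\E Y=\frac\eta4\sum_{j\ge1}\pi_j(1-\pi_j)\ge\frac\eta{16},\qquad
\E Y^2\le\frac\eta4\sum_{j\ge1}(\pi_j^2+\pi_j)\le\frac\eta4,\qquad
\E V\le\frac\eta8.
\]
The inequalities of Chebyshev and Markov give $\Pr[\mathcal E]\ge1-256/(n\eta)-1/16>0.9$.

\paragraph{A sample made with few queries.}
Now let $x$ be the output of a classical algorithm with $T\le nZ/16$ queries. Condition on its coins and on the answers it receives. This fixes $x$, and the unread $z_i$ remain independent with distribution $\pi$. If $\sum_iV(x_i)>2n\eta$, then $\mathcal E$ fails. Otherwise, the positions that were read contribute at most $T\kappa\le n\eta/64$ to $\sum_iY(z_i,x_i)$. The remaining terms have mean zero and total variance at most $2n\eta$. By Chebyshev's inequality,
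\[
\Pr[\mathcal E]\le\frac{2n\eta}{(n\eta/64)^2}=\frac{2^{13}}{n\eta}\le\frac14.
\]
If the algorithm had error at most $1/3$ on every target, the two probabilities of $\mathcal E$ would differ by at most $1/3$. Hence a correct algorithm has $T>nZ/16=\Omega(n\delta)$. \qed

\section{\textsc{Accepted String}: Quantum Lower Bound}\label{app:filter}

We complete the proof of Theorem~\ref{th:filter}, using the random filter of Section~\ref{sec:filter} with $\eta=1/R$. We work in the space of functions of $z\in\Sigma^n$, with the inner product given by the uniform measure.

Let $E_i$ average over $z_i$, and let $\Pi_T$ project onto the eigenspaces of $\sum_i(I-E_i)$ with eigenvalue at most $T$. Let $f_{x,y}(z)$ be the final amplitude of output $x$ and workspace $y$. After $T$ queries it is a sum of functions that each depend on at most $T$ coordinates \cite{BBC}, so $\Pi_Tf_{x,y}=f_{x,y}$. Let $M_x$ multiply by $\prod_i\mathbf 1[z_i\ne x_i]$. Since $\sum_{x,y}\|f_{x,y}\|^2=1$, the average success probability is
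\[
\sum_{x,y}\|M_xf_{x,y}\|^2\le\max_x\|M_x\Pi_T\|^2.
\]

Fix $x$, and split the functions of $z_i$ into two orthogonal subspaces. The first consists of the functions with mean zero that vanish at $x_i$. On it, both $I-E_i$ and multiplication by $\mathbf 1[z_i\ne x_i]$ act as the identity. The second is spanned by the constant function and the unit vector
\[
\xi_i=\mathbf 1[z_i\ne x_i]/\sqrt{1-\eta}.
\]
It is also invariant under both operators. On it the multiplication is the projection onto $\xi_i$, and $\|(I-E_i)\xi_i\|^2=\eta$.

Thus $M_x$ and $\Pi_T$ are simultaneously block diagonal, with one block for each choice of subspace in each coordinate. Take a block in which $j$ coordinates use the first subspace. There $M_x$ projects the other $n-j$ coordinates onto $\bigotimes_i\xi_i$, while $\Pi_T$ requires at most $T-j$ of them to be orthogonal to the constants. The squared norm of $M_x\Pi_T$ on this block is therefore
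\[
\Pr[\Bin(n-j,\eta)\le T-j]\le\Pr[\Bin(n,\eta)\le T],
\]
where the inequality holds because $j$ further trials add at most $j$ successes. \qed

\end{document}
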